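# A SHORT PROOF OF THE FEASIBILITY BOUND FOR SAMPLE APPROXIMATION OF LIPSCHITZ PROBABILISTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a probabilistic constraint on a bounded set, with a constraint function that is Lipschitz in the decision, uniformly over the random data. Luedtke and Ahmed proved that an independent sample approximation with a reduced risk level and a positive margin contains only feasible points, except with exponentially small probability. We prove a stronger bound using one subdivision of a cube, one derivative, and a union bound. Our argument simplifies that of Yan, Parise, and Bitar: it keeps their use of infeasible reference points but needs no covering number estimate and quotes no concentration inequality. It also gives a smaller constant in front of the binomial tail, and we show that this constant is the best one valid for all sample sizes and all such problems.

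**Key words.** probabilistic constraints, chance constraints, sample approximation, binomial tail

**AMS subject classification.** 90C15

## 1. Introduction.

We study the probabilistically constrained problem

$$(\mathrm P_\epsilon)\qquad \min\{f(x):x\in X_\epsilon\},\qquad X_\epsilon=\big\{x\in X:\Pr\{G(x,\xi)\le0\}\ge1-\epsilon\big\}.$$

Here $X\subseteq\mathbf R^n$, $\epsilon\in(0,1)$, $\xi$ is a random vector with support $\Xi\subseteq\mathbf R^d$, and $G$ is real valued. A joint constraint is put in this form by taking the maximum of its rows. Given independent copies $\xi^1,\dots,\xi^N$ of $\xi$, a risk level $\alpha\in[0,1)$, and a margin $\gamma\ge0$, the sample approximation replaces $X_\epsilon$ with

$$X^N_{\alpha,\gamma}=\big\{x\in X: G(x,\xi^i)+\gamma>0\text{ for at most }\alpha N\text{ indices }i\big\}.$$

For convex problems, guarantees that an optimal solution of a sampled problem lies in $X_\epsilon$ are given in [1, 2]. Luedtke and Ahmed [6] obtained guarantees for the entire sampled region, without convexity. Their main feasibility theorem [6, Theorem 10] assumes that $X$ has diameter $D>0$ and that every $G(\cdot,\xi)$ is $L$-Lipschitz on $X$, both in the maximum norm. It states that, for $0\le\alpha<\epsilon$, $0<\beta<\epsilon-\alpha$, and $\gamma>0$,

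$$\Pr\{X^N_{\alpha,\gamma}\subseteq X_\epsilon\}\ge1-\lceil1/\beta\rceil\,\lceil2LD/\gamma\rceil^n\exp\{-2N(\epsilon-\alpha-\beta)^2\}.\tag{1}$$

Their proof slices $X$ into $\lceil1/\beta\rceil$ sets of nearly constant risk. It builds a net in each slice by selecting one point from each small ball that meets the slice, and then applies Hoeffding's inequality [4] through their theorem for finite $X$. The slicing reappears in the analysis of a smoothed approximation in [9]. Margin bounds of a different kind, based on Rademacher complexity, are developed in [5].

The closest work, and the simplest earlier proof that we know, is that of Yan, Parise, and Bitar [11, Theorem 2]. They observed that the slices are unnecessary if one covers only the infeasible points, with balls centered at infeasible points. They bound the probability of failure by $(LD/\gamma+1)^n$ times a binomial tail. Their route to an exponential bound uses three outside facts: the volumetric estimate for covering numbers [10, Lemma 5.7], the monotonicity of binomial tails in the success probability, and Hoeffding's inequality.

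We keep the infeasible reference points of [11], and hence the outline of that proof, but we import none of these three facts. The differences are as follows.

1. *No covering estimate is needed.* In the maximum norm, a cube of side $\gamma/L$ has diameter $\gamma/L$, so any of its points can serve as a reference for all the others. We therefore just cut up a cube containing $X$ and select points as in [6]. This replaces the packing and volume argument behind [11].
2. *One derivative gives both facts about binomial tails.* No moment generating function or optimized parameter appears.
3. *The constant becomes exact.* Under the hypotheses of (1), the factor $(LD/\gamma+1)^n$ drops to $\lceil LD/\gamma\rceil^n$, and no smaller factor is valid for all $N$.

The complete proof of (1) consists of Lemma 1 and Theorem 5, and it uses nothing stated between them except (2). Section 2 gives this proof. It also records how the bounds of [6, Theorems 3, 5, 7, 8, and 9] follow from Lemma 1, by reductions that are essentially those of [6]. Section 3 proves tightness, and section 4 concludes.

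## 2. Analysis of sample approximation.

Write $v(x)=\Pr\{G(x,\xi)>0\}$ and $X^N_\alpha=X^N_{\alpha,0}$. We call $x\in X$ *infeasible* if $v(x)>\epsilon$. As in [6], all events considered are assumed to be measurable. Let

$$\rho(\alpha,t,N)=\sum_{0\le j\le\alpha N}\binom Nj t^j(1-t)^{N-j}$$

be the probability that an event of probability $t$ occurs at most $\alpha N$ times in $N$ independent trials.

**LEMMA 1.** *If $0\le\alpha<\epsilon\le p\le1$, then*

$$\rho(\alpha,p,N)\le\rho(\alpha,\epsilon,N)\le\exp\{-2N(\epsilon-\alpha)^2\}.$$

*Proof.* For $0\le j\le\alpha N$ and $\alpha<t<1$, we have $j-Nt\le-N(t-\alpha)<0$ and $t(1-t)\le1/4$. Hence

$$\frac{d}{dt}\log\big(t^j(1-t)^{N-j}\big)=\frac{j-Nt}{t(1-t)}\le-4N(t-\alpha).$$

Thus every term of $\rho(\alpha,t,N)\exp\{2N(t-\alpha)^2\}$ is nonincreasing on $(\alpha,1)$, and by continuity on $[\alpha,1]$. Comparing $t=p$ with $t=\epsilon$ gives the first inequality. Comparing $t=\epsilon$ with $t=\alpha$, where the sum is at most one, gives the second. ∎

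The lemma is classical [4, 8]. Its proof is a differential form of the likelihood ratio method (see [3] and [7, section 3.4]), with $t(1-t)\le1/4$ used as in the standard proof of Pinsker's inequality.

For a fixed infeasible point $z$ and $\alpha<\epsilon$, the lemma gives

$$\Pr\{z\in X^N_\alpha\}=\rho(\alpha,v(z),N)\le\rho(\alpha,\epsilon,N).\tag{2}$$

### 2.1. Lower bounds.

Let $\hat z^N_\alpha=\inf\{f(x):x\in X^N_\alpha\}$.

**COROLLARY 2** ([6, Theorem 3]). *If $\alpha>\epsilon$ and $(\mathrm P_\epsilon)$ has an optimal solution $x^*$, then $\Pr\{\hat z^N_\alpha>f(x^*)\}\le\exp\{-2N(\alpha-\epsilon)^2\}$.*

*Proof.* If $\hat z^N_\alpha>f(x^*)$, then $x^*$ satisfies fewer than $(1-\alpha)N$ sampled constraints. This has probability at most $\rho(1-\alpha,1-v(x^*),N)$. Apply Lemma 1 to $1-\alpha<1-\epsilon\le1-v(x^*)$. ∎

### 2.2. Feasible solutions.

From now on, $0\le\alpha<\epsilon$. Lemma 1 turns each of the following bounds into an exponential one.

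#### 2.2.1. Finite $X$.

**COROLLARY 3** (cf. [6, Theorems 5 and 7]). *If $X$ is finite, then $\Pr\{X^N_\alpha\not\subseteq X_\epsilon\}\le|X\setminus X_\epsilon|\,\rho(\alpha,\epsilon,N)$.*

*Proof.* Sum (2) over the infeasible points. ∎

For $\alpha=0$, the tail is $\rho(0,\epsilon,N)=(1-\epsilon)^N$.

#### 2.2.2. Random right-hand side.

Here the constraint $G(x,\xi)\le0$ is $\xi\le g(x)$, with $g:\mathbf R^n\to\mathbf R^m$. Let $F(y)=\Pr\{\xi\le y\}$.

**COROLLARY 4** (cf. [6, Theorems 8 and 9]).

(a) *If $\Xi$ is finite, with coordinate projections $\Xi_1,\dots,\Xi_m$, then*

$$\Pr\{X^N_\alpha\not\subseteq X_\epsilon\}\le\rho(\alpha,\epsilon,N)\prod_{j=1}^m|\Xi_j|.$$

(b) *Suppose that $F$ is $L$-Lipschitz in the maximum norm on a box $[l,u]$ with longest side $D$, where $L,D>0$. Let $0<\beta<\epsilon-\alpha$. Then*

$$\Pr\{\exists x\in X^N_\alpha\setminus X_\epsilon:\ l\le g(x)\le u\}\le\lceil LD/\beta\rceil^m\rho(\alpha,\epsilon-\beta,N).$$

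*Proof.* (a) The set $A(x)=\{\xi\in\Xi:\xi\le g(x)\}$ determines both $v(x)$ and whether $x\in X^N_\alpha$. If it is empty, then $x\notin X^N_\alpha$. Otherwise it is unchanged when each $g_j(x)$ is rounded down to $\Xi_j$. So there are at most $\prod_j|\Xi_j|$ nonempty sets $A(x)$. For each one that arises from an infeasible point, fix such a point, and sum (2) over these points.

(b) Cut $[l,u]$ into $\lceil LD/\beta\rceil^m$ closed boxes with sides at most $\beta/L$. Consider a box containing $g(z)$ for an infeasible $z$. Its upper corner $y$ satisfies $1-F(y)>\epsilon-\beta$. If the box contains $g(x)$ for some $x\in X^N_\alpha$, then $\xi^i\le y$ fails at most $\alpha N$ times. By Lemma 1, this has probability at most $\rho(\alpha,\epsilon-\beta,N)$. Sum over these boxes. ∎

#### 2.2.3. Lipschitz continuous $G$.

We now come to the main theorem.

*Assumption 1.* There are constants $L,D>0$ such that, for all $x,z\in X$ and $\xi\in\Xi$,

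$$\|x-z\|_\infty\le D\qquad\text{and}\qquad|G(x,\xi)-G(z,\xi)|\le L\|x-z\|_\infty.$$

**THEOREM 5.** *Suppose that Assumption 1 holds, $0\le\alpha<\epsilon$, and $\gamma>0$. Let $K=\lceil LD/\gamma\rceil^n$. Then*

$$\Pr\{X^N_{\alpha,\gamma}\not\subseteq X_\epsilon\}\le K\rho(\alpha,\epsilon,N)\le K\exp\{-2N(\epsilon-\alpha)^2\}.$$

*Proof.* Each coordinate varies by at most $D$ on $X$, so $X$ lies in a cube of side $D$. Cut this cube into $K$ closed cubes of side at most $\gamma/L$.

Let $C$ be one of them that contains an infeasible point, and fix such a point $z$ before sampling. For every $x\in X\cap C$ and $\xi\in\Xi$,

$$G(z,\xi)\le G(x,\xi)+\gamma.$$

So if $X^N_{\alpha,\gamma}$ meets $C$, then $z\in X^N_\alpha$. By (2), this has probability at most $\rho(\alpha,\epsilon,N)$.

If $X^N_{\alpha,\gamma}\not\subseteq X_\epsilon$, then $X^N_{\alpha,\gamma}$ meets one of these cubes, of which there are at most $K$. Summing gives the first inequality, and Lemma 1 gives the second. ∎

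Theorem 5 implies (1) for every admissible $\beta$, because $K\le\lceil1/\beta\rceil\lceil2LD/\gamma\rceil^n$ and $\epsilon-\alpha>\epsilon-\alpha-\beta>0$. The condition $D>0$ is implicit in [6], since with $D=0$ the right side of (1) would equal one. A one-point set $X$ is covered by Theorem 5 with $K=1$, by taking $D=\gamma/L$.

For $\delta\in(0,1)$, it follows that $X^N_{\alpha,\gamma}\subseteq X_\epsilon$ with probability at least $1-\delta$ whenever

$$N\ge\frac1{2(\epsilon-\alpha)^2}\left(\log\frac1\delta+n\log\left\lceil\frac{LD}\gamma\right\rceil\right).$$

When $\alpha=0$, the inequality $(1-\epsilon)^N\le e^{-\epsilon N}$ allows the leading factor to be replaced with $1/\epsilon$.

The constant $K$ is always strictly smaller than the constant $(LD/\gamma+1)^n$ of [11]. For instance, with $n=10$ and $LD=\gamma$, as in [11, Figure 1], the two constants are $1$ and $1024$.

## 3. Tightness of the constant.

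The following example shows that a more elaborate covering argument could not improve on $K$.

**PROPOSITION 6.** *Fix positive integers $n,N$, constants $L,D,\gamma>0$, and $0\le\alpha<\epsilon<1$. Put $K=\lceil LD/\gamma\rceil^n$ and $\rho=\rho(\alpha,\epsilon,N)$. Let $\pi_N$ be the supremum of $\Pr\{X^N_{\alpha,\gamma}\not\subseteq X_\epsilon\}$ over all $G$ and $\xi$, with $d$ unrestricted, for which Assumption 1 holds on $X=[0,D]^n$ and $X_\epsilon\ne\emptyset$. Then*

$$1-(1-\rho)^K\le\pi_N\le K\rho.$$

*Proof.* The upper bound is Theorem 5. For the lower bound, let $k=\lceil LD/\gamma\rceil$ and $s=(D+\gamma/L)/k$. Since $k<LD/\gamma+1$, we have $s>\gamma/L$, and hence $(k-1)s=D+\gamma/L-s<D$. Thus

$$Z=\{0,s,\dots,(k-1)s\}^n$$

is a set of $K$ points of $X$ at mutual distance at least $s$.

Fix $p\in(\epsilon,1)$. Let $\xi=(\xi_z)_{z\in Z}$ have independent Bernoulli coordinates with mean $p$, and define

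$$G(x,\xi)=L\max_{z\in Z}\big(s\xi_z-\|x-z\|_\infty\big)-\gamma.$$

This function is $L$-Lipschitz in $x$. The corner $(D,\dots,D)$ is at distance at least $s-\gamma/L$ from $Z$. So $G\le0$ there for every $\xi$, and $X_\epsilon\ne\emptyset$.

At a point $z\in Z$, the term of the maximum indexed by $z$ is nonnegative and all other terms are nonpositive. Hence $G(z,\xi)=Ls\xi_z-\gamma$. Because $Ls>\gamma$, we have $v(z)=p$, so $z$ is infeasible. Moreover, $z\in X^N_{\alpha,\gamma}$ exactly when $\sum_i\xi^i_z\le\alpha N$. These $K$ events are independent, and each has probability $\rho(\alpha,p,N)$. Therefore

$$\pi_N\ge1-\big(1-\rho(\alpha,p,N)\big)^K.$$

Let $p$ decrease to $\epsilon$. ∎

The tail $\rho$ is positive and, by Lemma 1, tends to zero as $N\to\infty$. Hence $\pi_N/\rho\to K$, and no constant smaller than $K$ can multiply $\rho(\alpha,\epsilon,N)$ in Theorem 5 for all $N$.

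## 4. Concluding remarks.

The feasibility theorem of [6] follows from a subdivision of a cube and a one-variable calculation. The idea of testing only infeasible reference points is due to [11]. The gain here is that the rest of the argument becomes self-contained and yields the exact constant. Proposition 6 is a worst-case statement over all Lipschitz constraint functions. It leaves room for better bounds when $G$ has further structure, or when only an optimal solution of the sampled problem must be feasible, as in [1, 2, 5].
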